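\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\Om}{\Omega}
\newcommand{\Ga}{\Gamma}
\newcommand{\Gr}{\Gamma_{\mathrm{reg}}}
\newcommand{\pt}{\partial}
\newcommand{\pn}{\partial_{\nu_A}}
\newcommand{\ns}{\nabla_{\!*}}
\newcommand{\df}{\,\mathrm d}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcO}{\mathcal O}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

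\begin{document}

\title{Observability from Measurable Sets at Optimal Cost for a Class of Degenerate Parabolic Equations with Mixed Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic equation with diffusion matrix $\diag(1,\dots,1,x_N^\alpha)$, $0\le\alpha<2$, in a bounded domain of the half-space, with a Neumann condition on the degenerate face and a Dirichlet condition elsewhere. The domain may be of class $C^1$, or convex with a face in $\{x_N=0\}$. We prove observability from every space-time set of positive measure located in the interior, on the degenerate face, or on the $C^{1,1}$ part of the Dirichlet boundary. For sets independent of time, the cost is at most $e^{C/T}$ for small $T$. This order is optimal for sets that are relatively compact in one of the three regions. We also prove the spectral inequality with factor $e^{C\sqrt\lambda}$ and, for open subsets of the interior or of the Dirichlet boundary, observability with bounded time-dependent lower-order terms. The main tool is a Carleman estimate with the same powers of the large parameter as for the heat equation.
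\end{abstract}

\section{Introduction}\label{S1}

For the heat equation in a smooth domain, observability holds from any open set \cite{FI,LR}, its cost in small time $T$ is of order $e^{C/T}$ \cite{FZ,Miller1}, and open sets may be replaced by sets of positive measure \cite{AEWZ,CLL,PW}. For equations that degenerate at the boundary, the one-dimensional theory includes Carleman estimates \cite{ACF,CMV1}, control at the degenerate endpoint \cite{Gueye}, sharp costs \cite{CMV3} and sharp spectral inequalities \cite{BPS}. In higher dimensions, degeneracy in the normal direction along the whole boundary is treated in \cite{CMV2}, and degeneracy in all directions in \cite{LW}. Separation of variables gives boundary observability on the square \cite{HMT,YZ} and observability from interior measurable sets on the cylinder $\mathbb T\times(0,1)$ \cite{Cyl,YGGS}.

When the degenerate face meets a curved Dirichlet boundary, the variables do not separate. The Carleman estimates used in this situation \cite{YG,YGSZ} are built on the weight $x_N^{2-\alpha}$. They lose one power of the large parameter at the degenerate face, which affects the cost, and they require observation on a large, prescribed part of the boundary.

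The equation studied here is
\begin{equation}\label{eq}
\begin{cases}
\pt_tu-\Div(A\nabla u)=au+b\cdot A^{1/2}\nabla u,&\text{in }Q=\Om\times(0,T),\\
u=0,&\text{on }\Ga\times(0,T),\\
\pn u=0,&\text{on }\Ga_0\times(0,T),\\
u(0)=u_0\in L^2(\Om),
\end{cases}
\end{equation}
with $N\ge2$, $\alpha\in[0,2)$, $A=\diag(1,\dots,1,x_N^\alpha)$, $a\in L^\infty(Q)$ and $b\in L^\infty(Q)^N$. The set $\Om\subset\R^N_+=\{(x',x_N)\colon x_N>0\}$ is a bounded connected Lipschitz domain with outward normal $\nu$, $\pn u=A\nabla u\cdot\nu$, and
\[
\Ga=\pt\Om\cap\{x_N>0\},\qquad \Ga_0=\pt\Om\setminus\overline\Ga .
\]
We write $\Gr$ for the set of points of $\Ga$ near which $\pt\Om$ is of class $C^{1,1}$. We assume that $\Om$ is \emph{admissible} in the sense of Definition \ref{adm}. This holds for every $C^1$ domain, and for every convex domain with $\Ga_0\ne\emptyset$.

The closest earlier result is due to Yang, Gu, Shokor and Zhou \cite[Theorem 4.2]{YGSZ}. They take $N=2$, $\alpha\in[1,2)$, $a=0$, $b=0$ and a convex $C^3$ domain with $\Ga_0\neq\emptyset$. They prove observability from the whole upper boundary $\Ga_+=\{\nu_2>0\}$, and their argument gives the cost $e^{C/T^8}$ in small time. For all $N\geq 2$, all $\alpha\in[0,2)$ and all admissible domains, we prove the following.

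\begin{enumerate}
\item[(1)] Let $a=0$ and $b=0$. Let $\mcO$ be $\Om$, $\Gr$ or $\Ga_0$, and let $\mcB u$ be $u$, $\pn u$ or $u|_{\Ga_0}$, respectively. For every $J\subset\mcO\times(0,T)$ of positive measure,
\[
\|u(T)\|_{L^2(\Om)}\le C_J\iint_J|\mcB u| .
\]
\item[(2)] If in (1) $J=E\times(0,T)$, then $C_J\le e^{C(1+1/T)}$. The order $1/T$ is optimal whenever $E$ is relatively compact in $\mcO$.
\item[(3)] For general $a$ and $b$, observability holds from every nonempty open subset of $\Om$ or of $\Ga$, with the cost known for the heat equation \cite{FZ}:
\[
\exp\Big(C\big(1+T^{-1}+\|a\|_\infty^{2/3}+T\|a\|_\infty+(1+T)\|b\|_\infty^2\big)\Big).
\]
\item[(4)] The operator $-\Div(A\nabla\cdot)$ satisfies the Lebeau--Robbiano spectral inequality, with the optimal factor $e^{C\sqrt\lambda}$, on every subset of $\Om$ of positive measure.
\end{enumerate}

On the domains of \cite{YGSZ}, the set $\Gr\cup\Ga_0$ is the whole boundary except for two points. Thus $\Ga_+$ can be replaced by \emph{any} boundary set of positive measure. This includes subsets of the degenerate face, where functions of finite energy need not have a trace when $\alpha\ge1$. For $\Ga_+$ itself, $T^{-8}$ is replaced by the exact order $T^{-1}$. We are not aware of earlier results of the form (1)--(4) for this degenerate operator on domains without a product structure.

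Two ideas are used. First, let $y=\frac2{2-\alpha}x_N^{1-\alpha/2}$ be the intrinsic distance to $\{x_N=0\}$, and let $\tau=s/(t(T-t))$ be the large parameter. We build a weight of Fursikov--Imanuvilov type \cite{FI} from $\sqrt{y^2+\tau^{-2}}$ in place of $y^2$. The gradient of this function is small only in a layer of width $1/\tau$, and in that layer the fourth-order term of the commutator is large and positive. The function is a rescaling of the Morawetz-type multiplier of Lin and Strauss \cite{LS}. A different weight with a parameter-dependent boundary scale is used in \cite{LW} for an elliptic problem. Second, the boundary term is handled by a one-sided variation along the gradient flow of the weight. Such variations are familiar in elliptic regularity theory \cite{Savare}; here they remove the need for second derivatives of solutions and for approximate equations. The passage to measurable sets follows \cite{AEWZ,Miller2,PW} and, on $\Gr$, \cite{BZ,CLL,LM}. On $\Ga_0$ it requires a separate Cauchy estimate, which we prove.

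Section \ref{S2} contains the functional setting and a Rellich inequality. Section \ref{S3} treats admissible domains. The Carleman estimate and (3) are proved in Section \ref{S4}, and (1), (2) and (4) in Section \ref{S5}. A local elliptic estimate is proved in Section \ref{S6}.

Our principal results are Theorems \ref{Carleman}, \ref{open}, \ref{main} and \ref{spectral}.

\section{Preliminaries}\label{S2}

We fix the function spaces and prove the integration by parts formulas needed later. The norm and inner product of $L^2(\Om)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$.

\subsection{Weighted Sobolev spaces}

Set
\[
y=\frac{2}{2-\alpha}\,x_N^{1-\alpha/2},\qquad \beta=\frac{\alpha}{2-\alpha}\ge0 .
\]
We use $(x',y)$ as a second coordinate system, with gradient $\ns$ and Hessian $\ns^2$. Then
\[
\ns=A^{1/2}\nabla,\qquad \mathrm dx=c_\alpha y^\beta\df x'\df y,\qquad L:=\Div(A\nabla\,\cdot\,)=\Delta_{x'}+\pt_y^2+\frac\beta y\pt_y .
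\]
As in \cite{YGSZ}, let $C^\infty_\Ga(\overline\Om)$ consist of the functions in $C^\infty(\overline\Om)$ that vanish near $\overline\Ga$, and let $V$ be its closure for the norm $(\|v\|^2+\|\ns v\|^2)^{1/2}$. Let $\mcA$ be the nonnegative self-adjoint operator associated with the form $(\ns u,\ns v)$ on $V$. It realizes $-L$ with the boundary conditions in \eqref{eq}.

In the coordinates $(x',y)$, let $\widehat\Om$ be the union of $\Om$, $\Ga_0$ and the mirror image of $\Om$ in $\{y=0\}$. Every point of $\Ga_0$ is the center of a half-ball contained in $\Om$, and every point of $\overline\Ga$ is a limit of points of $\R^N_+\setminus\overline\Om$. Hence $\widehat\Om$ is open and equals the interior of its closure. Let $\mcE$ be the space of smooth functions of $(x',y)\in\R^N$ that are even in $y$, and let $\mcE_0$ consist of those with compact support in $\widehat\Om$. Note that $L\mcE\subset\mcE$.

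\begin{lemma}\label{spaces}
{\rm(i)} $\mcE_0$ is a dense subspace of $V$. Multiplication by a Lipschitz function of $(x',y)$ preserves $V$.

{\rm(ii)} $\|v\|\le C\|\ns v\|$ for all $v\in V$.

{\rm(iii)} For $w\in\mcE$ and $z,v\in V$,
\begin{equation}\label{ibp}
\int_\Om\ns w\cdot\ns(zv)\df x=-\int_\Om(Lw)zv\df x .
\end{equation}
If $z\in D(\mcA)$, then $wz\in D(\mcA)$ and $\mcA(wz)=w\mcA z-2\ns w\cdot\ns z-(Lw)z$.
\end{lemma}

\begin{proof}
(i) Both $\mcE_0$ and, after even extension, $C_\Ga^\infty(\overline\Om)$ consist of even Lipschitz functions of $(x',y)$ with compact support in $\widehat\Om$. Any such function $v$ is the limit, in the norm of $V$, of $v(x',\max\{|y|,\varepsilon\})$ as $\varepsilon\to0$. Mollifying these functions gives smooth approximations independent of $y$ near $y=0$, and these belong to both classes. The three classes therefore have the same closure.

(ii) For $v\in C^\infty_\Ga(\overline\Om)$ we have $\|v\|^2=-2\int_\Om x_Nv\,\pt_{x_N}v\df x\le C\|v\|\|\pt_yv\|$.

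(iii) For $z,v\in\mcE_0$, \eqref{ibp} follows by integration by parts, since $y^\beta\pt_yw=0$ on $\{y=0\}$. It extends by density. For $z\in D(\mcA)$ it gives
\[
(\ns(wz),\ns v)=(\ns z,\ns(wv))-(2\ns w\cdot\ns z+(Lw)z,v),
\]
which is the last assertion.
\end{proof}

\subsection{Weak solutions and Green's formula}

By the variational theory of parabolic equations, \eqref{eq} has a unique weak solution $u\in C([0,T];L^2(\Om))\cap L^2(0,T;V)$, and
\begin{equation}\label{energy}
\|u(t_2)\|\le e^{\kappa_0(t_2-t_1)}\|u(t_1)\|\quad(t_1\le t_2),\qquad \kappa_0=\|a\|_\infty+\|b\|_\infty^2 .
\end{equation}
Moreover $u(t)\in V$ for $t>0$. If $u_0\in V$, then $u$ belongs to
\[
W=H^1(0,T;L^2(\Om))\cap L^2(0,T;D(\mcA))\subset C([0,T];V).
\]

We recall a theorem of Ne\v cas \cite[Theorem 4.24]{McLean}. In a bounded Lipschitz domain, let $B$ be a symmetric, uniformly elliptic Lipschitz matrix. If $v\in H^1_0$ and $\Div(B\nabla v)\in L^2$, then the weak conormal derivative of $v$ is square integrable on the boundary, with norm at most $C(\|v\|_{H^1}+\|\Div(B\nabla v)\|_{L^2})$. Apply this to $\chi(x_N)u$, where $u\in D(\mcA)$ and $\chi$ is a cutoff vanishing near $0$. We find that $\pn\colon D(\mcA)\to L^2_{\rm loc}(\Ga)$ is continuous, and that
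\begin{equation}\label{Green}
(\ns u,\ns v)-(\mcA u,v)=\int_\Ga v\,\pn u\df S
\end{equation}
for all $v\in H^1(\Om)$ vanishing near $\{x_N=0\}$.

\subsection{A Rellich inequality}

\begin{lemma}\label{Rellich}
Let $\Phi\in\mcE$ satisfy $\pn\Phi\le0$ a.e.\ on $\Ga$. Then, for all $z\in D(\mcA)$,
\[
\big(\mcA z,\,2\ns\Phi\cdot\ns z+(L\Phi)z\big)\ge\int_\Om\Big(2\ns^2\Phi(\ns z,\ns z)-\frac12(L^2\Phi)z^2\Big)\df x .
\]
\end{lemma}

\begin{proof}
We may assume that $\Phi$ has compact support in $\R^N$. Let $\Psi_h$ be the flow of $\ns\Phi$ in the coordinates $(x',y)$. It commutes with $y\mapsto-y$ and preserves $\{y>0\}$. In the coordinates $x$, it is the flow of $A\nabla\Phi$.

\textit{Step 1}. We show that $\Psi_h(\widehat\Om)\subset\widehat\Om$ for $h\ge0$.

Let $0\le\zeta\in C_0^\infty(\Om)$, and let $\zeta_h\df x$ be the image of $\zeta\df x$ under $\Psi_h$. Then $\zeta_h\in C_0^\infty(\R^N_+)$ and $\pt_h\zeta_h=-\Div(\zeta_hA\nabla\Phi)$, so
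\[
\frac{\mathrm d}{\mathrm dh}\int_\Om\zeta_h\df x=-\int_\Ga\zeta_h\,\pn\Phi\df S\ge0 .
\]
The total mass is conserved, so $\zeta_h$ vanishes outside $\overline\Om$ for $h\ge0$. Since $\zeta$ is arbitrary, $\Psi_h(\overline\Om)\subset\overline\Om$. Thus $\Psi_h(\widehat\Om)$ is an open subset of the closure of $\widehat\Om$, and hence of $\widehat\Om$.

\textit{Step 2}. The variation.

For $z\in\mcE_0$ and $h\ge0$, Step 1 gives $z_h:=z\circ\Psi_{-h}\in\mcE_0$. The Jacobian of $\Psi_h$ with respect to the measure $y^\beta\df x'\df y$ is $j_h=\exp\int_0^h(L\Phi)\circ\Psi_r\df r$. Therefore
\[
\|\ns z_h\|^2=\int_\Om|(D\Psi_h)^{-\top}\ns z|^2j_h\df x,\qquad
z_h-z=-\int_0^h(\ns\Phi\cdot\ns z)\circ\Psi_{-r}\df r,
\]
where $D\Psi_h$ is taken in the coordinates $(x',y)$. By density, $z_h\in V$ and both formulas hold for every $z\in V$, extended by zero. As $h\to0^+$, it follows that $(z_h-z)/h\to-\ns\Phi\cdot\ns z$ in $L^2(\Om)$ and
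\[
\frac{\|\ns z_h\|^2-\|\ns z\|^2}{h}\to\int_\Om\big((L\Phi)|\ns z|^2-2\ns^2\Phi(\ns z,\ns z)\big)\df x .
\]
For $z\in D(\mcA)$ we have
\[
0\le\|\ns(z_h-z)\|^2=\|\ns z_h\|^2-\|\ns z\|^2-2(\mcA z,z_h-z).
\]
Dividing by $h>0$ and letting $h\to0$ gives
\[
2(\mcA z,\ns\Phi\cdot\ns z)\ge\int_\Om\big(2\ns^2\Phi(\ns z,\ns z)-(L\Phi)|\ns z|^2\big)\df x .
\]
Finally, \eqref{ibp} yields
\begin{equation}\label{mult}
(\mcA z,wz)=\int_\Om\Big(w|\ns z|^2-\frac12(Lw)z^2\Big)\df x,\qquad w\in\mcE .
\end{equation}
Adding this identity with $w=L\Phi$ proves the lemma.
\end{proof}

\section{Admissible domains}\label{S3}

We now state the geometric hypothesis, verify it for two classes of domains, and construct the spatial part of the weight. Note that $\pn y=x_N^{\alpha/2}\nu_N$.

\subsection{Definition and examples}

\begin{definition}\label{adm}
A bounded connected Lipschitz domain $\Om\subset\R_+^N$ is \emph{admissible} if there are a smooth function $g$ of $x\in\R^N$ and $\delta>0$ such that:
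\begin{enumerate}
\item[(i)] $g$ is independent of $x_N$ for $x_N\le\delta$, and $\pn g\le0$ a.e.\ on $\Ga\cap\{x_N\le\delta\}$;
\item[(ii)] $\esssup_{\Ga\cap\{x_N>\delta'\}}\pn(g+y)<0$ for every $\delta'>0$.
\end{enumerate}
\end{definition}

Such a function $g$ defines an element of $\mcE$. The number $\delta$ may always be decreased.

\begin{proposition}\label{examples}
A bounded connected domain $\Om\subset\R^N_+$ is admissible if it is of class $C^1$, or if it is convex and $\Ga_0\neq\emptyset$.
\end{proposition}

\begin{proof}
Let $\Om$ be of class $C^1$. On $\pt\Om\cap\{x_N=0\}$ we have $\nu=-e_N$, so $\nu_N\le-\frac12$ on $\pt\Om\cap\{x_N\le2\delta\}$ for some $\delta>0$. Take a $C^1$ defining function whose gradient on $\pt\Om$ is a negative multiple of $\nu$. Approximate it in $C^1$ by a smooth function and add a constant. This gives a smooth $d$, positive on $\overline\Om$, with $\pn d\le-c<0$ on $\pt\Om\cap\{x_N\ge\delta\}$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,\delta]$ and $\chi=1$ on $[2\delta,\infty)$. For $g=k\chi(x_N)d$ with $k>0$,
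\[
\pn g=k\chi\,\pn d+k\chi'd\,x_N^\alpha\nu_N\le0\quad\text{on }\Ga .
\]
Hence $\pn(g+y)\le-\frac12x_N^{\alpha/2}$ where $x_N\le2\delta$. For large $k$, $\pn(g+y)\le-1$ on the rest of $\Ga$.

Now let $\Om$ be convex and, after a translation in $x'$, let $B_r(0)\cap\R^N_+\subset\Om$. Put $\nu^+=(\nu',\max\{\nu_N,0\})$. Since $(x-p)\cdot\nu\ge0$ for every $p$ in this half-ball, $x\cdot\nu\ge r|\nu^+|$ a.e.\ on $\Ga$. Take $\delta=r/4$, $\chi$ as above, and
\[
g=-k\Big(\frac12|x'|^2+\int_0^{x_N}\chi(h)h^{1-\alpha}\df h\Big).
\]
Then $\pn g=-k\big(x\cdot\nu-(1-\chi)x_N\nu_N\big)\le-\frac{kr}2|\nu^+|$. For large $k$,
\[
\pn(g+y)\le-|\nu^+|-x_N^{\alpha/2}\max\{-\nu_N,0\}\le-\min\{1,x_N^{\alpha/2}\}.\qedhere
\]
\end{proof}

\subsection{The weight function}

The next lemma adapts the construction of Fursikov and Imanuvilov \cite{FI}.

\begin{lemma}\label{Morse}
Let $\Om$ be admissible and let $\omega\subset\Om$ be open and nonempty. In Definition \ref{adm} one can choose $g$ and $\delta$ so that, in addition, $g\ge0$ on $\overline\Om$ and $|\ns(g+y)|\ge c_0>0$ on $\overline\Om\setminus\omega$.
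\end{lemma}

\begin{proof}
Let $\eta_0=g+y$. Where $x_N\le\delta$ we have $\pt_y\eta_0=1$. By (ii) and continuity, $\eta_0$ has no critical point on $\Ga$. Its critical set in $\overline\Om$ is therefore a compact subset of $\Om$. Let $\zeta\in C_0^\infty(\Om)$ equal $1$ near that set, and use Sard's theorem to choose a small regular value $p$ of $\nabla\eta_0$. The critical points of $\eta_1=\eta_0-\zeta\,p\cdot x$ lie in a compact subset of the interior of $\{\zeta=1\}$ and are nondegenerate, so there are finitely many.

Since $\Om$ is connected, there is a diffeomorphism $\Psi$, equal to the identity outside a compact subset of $\Om$, that maps these points into $\omega$. Replace $g$ by $\eta_1\circ\Psi^{-1}-y$. This changes $g$ only on a compact subset of $\Om$, so (i) and (ii) remain true with a smaller $\delta$. Finally, add a constant to $g$.
\end{proof}

\section{Carleman estimate and observability}\label{S4}

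Let $\Om$ be admissible, let $\omega\subset\Om$ be open and nonempty, and take $g,\delta$ from Lemma \ref{Morse}. For $\mu\ge1$ and $s>0$, set
\begin{equation}\label{weight}
\tau=\frac{s}{t(T-t)},\qquad \rho=\sqrt{y^2+\tau^{-2}},\qquad \eta=g+\rho,\qquad \Phi=\tau\,(e^{\mu\eta}-2\Lambda),
\end{equation}
where $\Lambda=\max_{\overline\Om}e^{\mu(g+y+1)}$. For each $t$ we have $\Phi(\cdot,t)\in\mcE$. If $\tau\ge1$, then
\begin{equation}\label{size}
-2\Lambda\tau\le\Phi\le-\Lambda\tau\quad\text{on }\overline\Om .
\end{equation}

\subsection{Carleman estimate}

\begin{theorem}\label{Carleman}
Let $\alpha\in[0,2)$ and let $\Om$, $\omega$ be as above. There are $\mu,\lambda_0,C\ge1$, depending only on $\Om,\alpha,\omega$, such that for all $T>0$, $s\ge\lambda_0(T+T^2)$ and $u\in W$,
\[
\iint_Qe^{2\Phi}\big(\tau^3u^2+\tau|\ns u|^2\big)\df x\df t
\le C\iint_Qe^{2\Phi}|\pt_tu+\mcA u|^2\df x\df t+C\iint_{\omega\times(0,T)}\tau^3e^{2\Phi}u^2\df x\df t .
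\]
\end{theorem}

\begin{proof}
The constants $c,C,C_0$ below are independent of $\mu,\lambda_0,s,T$, while $C_\mu$ may depend on $\mu$. We choose $\mu$ first, and then $\lambda_0$ large in terms of $\mu$. The condition on $s$ gives
\begin{equation}\label{tau}
\tau\ge4\lambda_0,\qquad|\tau'|\le\tau^2/\lambda_0,\qquad|\tau''|\le2\tau^3/\lambda_0^2 .
\end{equation}
Put
\[
\sigma=\mu\tau e^{\mu\eta},\qquad q=(\tau\rho)^{-2}\in(0,1].
\]
Then $\mu\tau\le\sigma\le C_\mu\tau$, $\rho_y=\sqrt{1-q}$, $\rho_{yy}=q/\rho$ and $|\ns\eta|\le C$ on $\overline\Om$. Moreover,
\begin{equation}\label{Hess}
\ns\Phi=\sigma\ns\eta,\qquad
\ns^2\Phi=\sigma\Big(\mu\,\ns\eta\otimes\ns\eta+\ns^2g+\frac q\rho\,e_N\otimes e_N\Big).
\end{equation}

\textit{Step 1}. Computation.

We have
\[
\pn\eta=(1-\rho_y)\,\pn g+\rho_y\,\pn(g+y).
\]
Where $x_N\le\delta$, both terms are nonpositive. Where $x_N\ge\delta$, we have $1-\rho_y\le C\tau^{-2}$ and $\pn(g+y)\le-c$. Thus $\pn\Phi\le0$ a.e.\ on $\Ga$ for large $\lambda_0$, and Lemma \ref{Rellich} applies at each time.

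Let $z=e^\Phi u$. By Lemma \ref{spaces}, \eqref{size} and \eqref{tau}, $\tau^kz$ belongs to $W$ and vanishes at $t=0$ and $t=T$, for every $k$. We have $e^\Phi(\pt_tu+\mcA u)=P_1z+P_2z$, where
\[
P_1z=\pt_tz+2\ns\Phi\cdot\ns z+(L\Phi)z,\qquad P_2z=\mcA z-Fz,\qquad F=|\ns\Phi|^2+\Phi_t .
\]
The product $(\mcA z,\pt_tz)=\frac12\frac{\mathrm d}{\mathrm dt}\|\ns z\|^2$ has integral zero. By \eqref{ibp} and integration in $t$,
\[
-2\iint_QFz\,P_1z=\iint_Q\big(F_t+2\ns\Phi\cdot\ns F\big)z^2 .
\]
By \eqref{Hess}, $4\ns^2\Phi(\ns z,\ns z)\ge-C_0\sigma|\ns z|^2$. Lemma \ref{Rellich} therefore gives
\begin{equation}\label{cross}
2(P_1z,P_2z)_{L^2(Q)}\ge\iint_Q\big(Hz^2-C_0\sigma|\ns z|^2\big),
\end{equation}
where
\[
H=4\ns^2\Phi(\ns\Phi,\ns\Phi)-L^2\Phi+4\ns\Phi\cdot\ns\Phi_t+\Phi_{tt}.
\]

\textit{Step 2}. The time derivatives.

The weight depends on $t$ only through $\tau$, and
\[
\tau\pt_\tau\rho=-q\rho,\qquad\tau\pt_\tau q=-2q(1-q),\qquad\tau\pt_\tau\rho_y=q\rho_y .
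\]
Hence $|\pt_\tau\Phi|+|\ns\pt_\tau\Phi|+\tau|\pt_\tau^2\Phi|\le C_\mu$. By \eqref{tau},
\begin{equation}\label{time}
\sigma|\Phi_t|+|\ns\Phi\cdot\ns\Phi_t|+|\Phi_{tt}|\le C_\mu\tau^3/\lambda_0 .
\end{equation}

\textit{Step 3}. The fourth-order term.

For every real $k$, direct differentiation gives
\[
L\rho^{-k}=k\big(k+1-\beta-(k+2)q\big)\rho^{-k-2}.
\]
In particular $L\rho=\beta\rho^{-1}+\tau^{-2}\rho^{-3}$ and $-L^2\rho=\Pi(q)\rho^{-3}$, where
\begin{equation}\label{Pi}
\begin{split}
\Pi(q)&=\beta(\beta-2)+6(\beta-2)q+15q^2\\
&=(\beta+1)(\beta+3)-(1-q)(6\beta+3+15q)\ \ge\ 3-(6\beta+18)(1-q).
\end{split}
\end{equation}
Let $w=L\eta+\mu|\ns\eta|^2$. Then $L\Phi=\sigma w$, $L\sigma=\mu\sigma w$, and
\[
L^2\Phi=\sigma\big(Lw+2\mu\ns\eta\cdot\ns w+\mu w^2\big).
\]
Write $w=L\rho-\mu q+w_1$, where $w_1=Lg+\mu(1+|\ns g|^2+2g_y\rho_y)$. Since $g_y=0$ near $y=0$, the functions $w_1$, $\ns w_1$ and $Lw_1$ are bounded by $C_\mu$. Also $|q_y|\le2\rho^{-1}$, $|Lq|\le C\rho^{-2}$ and $\tau^{-1}\le\rho\le C$. Consequently
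\[
|w|\le C_\mu\rho^{-1},\qquad|\ns w|+|Lw-L^2\rho|\le C_\mu\rho^{-2}.
\]
Young's inequality, in the form $C_\mu\rho^{-2}\le\rho^{-3}+C_\mu^3$, now gives
\begin{equation}\label{fourth}
-L^2\Phi\ge\sigma\rho^{-3}\big(\Pi(q)-1\big)-C_\mu\tau,\qquad|L\sigma|\le C_\mu\tau^2 .
\end{equation}

\textit{Step 4}. Positivity of $H$.

Note that $\sigma^3q/\rho\ge\mu^2\sigma\rho^{-3}$. By \eqref{Hess}, \eqref{time} and \eqref{fourth},
\[
H\ge H_0-C\sigma^3-C_\mu\tau^3/\lambda_0,\qquad
H_0=4\mu\sigma^3|\ns\eta|^4+\sigma\rho^{-3}\big(4\mu^2\eta_y^2+\Pi(q)-1\big).
\]
We require $4\mu^2\ge6\beta+18$.

Suppose first that $x_N\le\delta$. Then $\eta_y^2=1-q$, and \eqref{Pi} gives
\[
H_0\ge4\mu\sigma^3(1-q)^2+2\sigma\tau^3q^{3/2}.
\]
If $q\le\frac12$, the first term is at least $\mu\sigma^3$. If $q\ge\frac12$, the second is at least $\sigma\tau^3/\sqrt2$. This exceeds $\mu\sigma^3$ for large $\lambda_0$, because $\sigma\le C_\mu\tau$.

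Suppose next that $x_N\ge\delta$. Then $\rho\ge c$, so $H_0\ge4\mu\sigma^3|\ns\eta|^4-C\sigma$. Since $|\ns\eta-\ns(g+y)|\le C\tau^{-2}$, we have $|\ns\eta|\ge c_0/2$ outside $\omega$ for large $\lambda_0$.

Combining the two cases, we obtain
\begin{equation}\label{Hpos}
H\ge(c\mu-C)\sigma^3-C_\mu\tau^3/\lambda_0-C_\mu\tau^3\mathbf 1_\omega\quad\text{in }Q .
\end{equation}

\textit{Step 5}. The gradient term and conclusion.

By \eqref{mult} with the multiplier $\sigma$,
\[
\iint_Q\sigma|\ns z|^2=(P_2z,\sigma z)_{L^2(Q)}+\iint_Q\Big(\sigma F+\frac12L\sigma\Big)z^2 .
\]
Young's inequality, \eqref{time} and \eqref{fourth} give
\[
(C_0+1)\iint_Q\sigma|\ns z|^2\le\|P_2z\|_{L^2(Q)}^2+\iint_Q\big(C\sigma^3+C_\mu\tau^3/\lambda_0\big)z^2 .
\]
Together with \eqref{cross} and \eqref{Hpos}, this shows that
\[
\|P_1z+P_2z\|_{L^2(Q)}^2\ge\iint_Q\sigma|\ns z|^2+\iint_Q\Big((c\mu-C)\sigma^3-\frac{C_\mu}{\lambda_0}\tau^3-C_\mu\tau^3\mathbf 1_\omega\Big)z^2 .
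\]
Fix $\mu$ with $c\mu-C\ge2$, and then take $\lambda_0\ge C_\mu$ large enough for the preceding steps. Since $\sigma\ge\tau$ and $e^\Phi|\ns u|\le|\ns z|+C_\mu\tau|z|$, the theorem follows.
\end{proof}

\subsection{Observability inequality from open sets}

Here and below, an observation integral is allowed to be infinite.

\begin{theorem}\label{open}
Let $\alpha\in[0,2)$ and let $\Om$ be admissible. Let $\omega\subset\Om$ and $\gamma\subset\Ga$ be nonempty and relatively open. For all $T>0$, $a\in L^\infty(Q)$ and $b\in L^\infty(Q)^N$, every weak solution of \eqref{eq} satisfies
\begin{equation}\label{obsopen}
\|u(T)\|\le K\|u\|_{L^2(\omega\times(0,T))},\qquad\|u(T)\|\le K\|\pn u\|_{L^2(\gamma\times(0,T))},
\end{equation}
where
\[
K=\exp\Big(C\big(1+T^{-1}+\|a\|_\infty^{2/3}+T\|a\|_\infty+(1+T)\|b\|_\infty^2\big)\Big)
\]
and $C$ depends only on $\Om$, $\alpha$ and on $\omega$ or $\gamma$, respectively.
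\end{theorem}

\begin{proof}
By working on $(T/2,T)$, we may assume that $u\in W$.

\textit{Step 1}. Interior observation.

In Theorem \ref{Carleman} take $s=C_1\big(T+T^2(1+\|a\|_\infty^{2/3}+\|b\|_\infty^2)\big)$. Since $\tau\ge4s/T^2$, the source term is absorbed by the left side when $C_1$ is large. By \eqref{size}, $\tau^3e^{2\Phi}$ is bounded above by a constant, and it is at least $e^{-Cs/T^2}$ for $T/4<t<3T/4$. Hence
\[
\int_{T/4}^{3T/4}\|u(t)\|^2\df t\le Ce^{Cs/T^2}\|u\|^2_{L^2(\omega\times(0,T))},
\]
and \eqref{energy} gives the first inequality.

\textit{Step 2}. Boundary observation.

Choose a coordinate cylinder $Z$ with $\overline Z\subset\R^N_+$ and $\emptyset\neq Z\cap\pt\Om\subset\gamma$, in which $\Om$ is the region above a Lipschitz graph. Lower this graph by $\varepsilon\zeta$, where $\zeta\ge0$ is smooth, nonzero and compactly supported in the base of $Z$. This gives a Lipschitz domain $\widetilde\Om\supset\Om$. Boundary points and normals move by $O(\varepsilon)$. For small $\varepsilon$, the domain $\widetilde\Om$ is therefore admissible, with the same $g$ and with $\delta<\inf_Zx_N$.

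Let $\widetilde V$ and $\widetilde{\mcA}$ be the corresponding space and operator, and put $\widetilde\omega=\widetilde\Om\setminus\overline\Om$. Extend $u$, $a$ and $b$ by zero, so that $u(t)\in\widetilde V$. For $v\in\widetilde V$ and a.e.\ $t$,
\begin{equation}\label{Green2}
\int_\Om\big(\ns u\cdot\ns v-v\,\mcA u\big)\df x=\int_{Z\cap\pt\Om}v\,\pn u\df S .
\end{equation}
Indeed, let $\chi(x_N)$ vanish near $0$ and equal $1$ near $\overline Z$. Then $(1-\chi)v|_\Om\in V$, and \eqref{Green} applies to $\chi v$.

Apply Step 1 to $(\widetilde\Om,\widetilde\omega)$. By duality, there is $k\in L^2(\widetilde\omega\times(0,T))$, of norm at most $K\|u(T)\|$, such that the weak solution of
\[
-\pt_t\psi+\widetilde{\mcA}\psi=a\psi-\Div(\psi A^{1/2}b)+\mathbf 1_{\widetilde\omega}k,\qquad\psi(T)=u(T),
\]
satisfies $\psi(0)=0$. Here $-\Div(\psi A^{1/2}b)$ stands for the functional $v\mapsto\int\psi\,b\cdot\ns v\df x$ on $\widetilde V$. The energy estimate and Lemma \ref{spaces}(ii) give
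\[
\|\psi\|_{L^2(0,T;\widetilde V)}\le Ce^{\kappa_0T}(1+K)\|u(T)\| .
\]
Since $u=0$ on $\widetilde\omega$, differentiating $(u,\psi)$ in time and using \eqref{Green2} yields
\[
\|u(T)\|^2=\int_0^T\!\!\int_{Z\cap\pt\Om}\psi\,\pn u\df S\df t .
\]
The trace theorem in $Z\cap\Om$ gives the second inequality, after increasing $C$.
\end{proof}

\section{Observability from measurable sets}\label{S5}

From now on $a=0$ and $b=0$, so $u(t)=e^{-t\mcA}u_0$. Let $\mcO$ be one of the sets $\Om$, $\Gr$, $\Ga_0$, with its volume or surface measure $|\cdot|$. Define
\[
\mcB v=v\ \text{ on }\Om,\qquad\mcB v=\pn v\ \text{ on }\Gr,\qquad\mcB v=\lim_{x_N\to0^+}v(x',x_N)\ \text{ on }\Ga_0 .
\]

\subsection{Propagation of smallness}

In this section and the next, $s$ denotes an additional space variable. Let $\mathcal H=\bigcap_{k\geq1}D(e^{k\sqrt{\mcA}})$, with complex values allowed. For $v\in\mathcal H$ put
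\[
U(s,\cdot)=\cosh(s\sqrt{\mcA})v,\qquad\text{so that}\quad\pt_s^2U=\mcA U,\quad U(0,\cdot)=v .
\]
Let $\Om_R(p)$ be the set of points of $\Om$ at distance less than $R$ from $p$ in the coordinates $(x',y)$.

\begin{proposition}\label{local}
Let $p\in\mcO$ and $R\in(0,1]$. There are $r\in(0,R)$, a relatively open neighborhood $S\Subset\mcO$ of $p$ and a ball $\omega\Subset\Om$ such that the following hold for all $v\in\mathcal H$, with $M=\|U\|_{L^2((-R,R)\times\Om_R(p))}$ and constants independent of $v$.

{\rm(i)} $\mcB U$ is well defined and continuous on $(-r,r)\times S$, and $|\mcB U|\le CM$ there.

{\rm(ii)} For each $m>0$ there are $C>0$ and $\theta\in(0,1)$ such that, for all measurable $E\subset S$ with $|E|\ge m$,
\[
\|v\|_{L^2(\omega)}\le CM^{1-\theta}\Big(\sup_{(-r,r)\times E}|\mcB U|\Big)^\theta .
\]
\end{proposition}

The proof is given in Section \ref{S6}. We shall also use the following known fact, in which $\BB_r$ denotes a ball of radius $r$ in $\mathbb C^n$ with a fixed real center.

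\medskip
\noindent\textbf{(P)} \emph{Given $n$, $0<r_1<r_2$ and $m>0$, there are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_{\BB_{r_1}}|f|\le C\Big(\sup_F|f|\Big)^\theta\Big(\sup_{\BB_{r_2}}|f|\Big)^{1-\theta}
\]
for all bounded holomorphic $f$ on $\BB_{r_2}$ and all $F\subset\BB_{r_1}\cap\R^n$ of Lebesgue measure at least $m$.}
\medskip

This is Vessella's estimate \cite{Vessella} (see also \cite{AEWZ}), combined with the two-constants theorem to pass from a real ball to a complex one.

\begin{lemma}\label{twotime}
Let $\Om$ be admissible and let $S$ be given by Proposition \ref{local} with $R=1$. For each $m>0$ there are $C>0$ and $\theta\in(0,1)$ with the following property. If $t_1\ge0$, $\ell=t_2-t_1\in(0,1]$, and $J\subset S\times(t_1+\ell/2,t_2)$ has measure at least $m\ell$, then
\[
\|u(t_2)\|\le\Big(e^{C/\ell}\iint_J|\mcB u|\Big)^\theta\|u(t_1)\|^{1-\theta}.
\]
\end{lemma}

\begin{proof}
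We may assume $t_1=0$ and $\|u(0)\|=1$. Put $I=\iint_J|\mcB u|$. By Proposition \ref{local}(i), $\sup_S|\mcB v|\le C\|e^{\sqrt{\mcA}}v\|$ for $v\in\mathcal H$. The function $t\mapsto e^{\sqrt{\mcA}}u(t)$ is holomorphic for $\operatorname{Re}t>0$, with norm at most $e^{1/(4\operatorname{Re}t)}$. Thus $\mcB u(x,t)$ is continuous, holomorphic in $t$, and bounded by $e^{C/\ell}$ for $x\in S$ and $|t-3\ell/4|<5\ell/8$.

By Chebyshev's inequality, $|\mcB u|\le2I/(m\ell)$ on a set $J'\subset J$ with $|J'|\ge m\ell/2$. Let $E$ be the set of $x\in S$ for which $\{t\colon(x,t)\in J'\}$ has measure at least $m\ell/(4|S|)$. Fubini's theorem gives $|E|\ge m/2$. Apply (P) in the variable $t/\ell$. For some $\theta_1\in(0,1)$ independent of $\ell$,
\[
|\mcB u(x,t)|\le e^{C/\ell}I^{\theta_1}\qquad\text{for }x\in E,\ |t-3\ell/4|\le\ell/2 .
\]
Fix a real $t\in[\ell/2,\ell]$ and take $v=u(t)$. Then $U=\sum_{j\ge0}s^{2j}(-\pt_t)^ju(t)/(2j)!$, with convergence in $D(e^{\sqrt{\mcA}})$. By Cauchy's estimates on discs of radius $\ell/4$ and the inequality $j!/(2j)!\le1/j!$,
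\[
|\mcB U(s,x)|\le e^{C/\ell}I^{\theta_1}\sum_{j\ge0}\frac{j!}{(2j)!}\Big(\frac4\ell\Big)^j\le e^{(C+4)/\ell}I^{\theta_1}\qquad\text{for }|s|\le1,\ x\in E .
\]
Since $M\le e^{C/\ell}$, Proposition \ref{local}(ii) gives $\|u(t)\|_{L^2(\omega)}\le e^{C/\ell}I^\theta$ for all $t\in[\ell/2,\ell]$. Theorem \ref{open} on the interval $(\ell/2,\ell)$ completes the proof.
\end{proof}

\subsection{Observability inequality}

\begin{theorem}\label{main}
Let $N\ge2$, $\alpha\in[0,2)$, $a=0$ and $b=0$. Let $\Om$ be admissible, and let $\mcO$ be $\Om$, $\Gr$ or $\Ga_0$.

{\rm(i)} For every $T>0$ and every measurable $J\subset\mcO\times(0,T)$ of positive measure, there is $C_J>0$ such that all weak solutions of \eqref{eq} satisfy
\[
\|u(T)\|\le C_J\iint_J|\mcB u| .
\]

{\rm(ii)} For every measurable $E\subset\mcO$ of positive measure, there is $C=C(\Om,\alpha,E)$ such that, for all $T>0$ and all weak solutions of \eqref{eq},
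\[
\|u(T)\|\le e^{C(1+1/T)}\int_0^T\!\!\int_E|\mcB u| .
\]
\end{theorem}

\begin{proof}
Countably many of the sets $S$ cover $\mcO$. We may thus assume that $J\subset S\times(0,T)$ in (i). In (ii) we assume $E\subset S$ and put $J=E\times(0,T)$.

\textit{Step 1}. A telescoping series, as in \cite{Miller2,PW}.

Given $m>0$, take $C,\theta$ from Lemma \ref{twotime}, and put $D=C+(1-\theta)/\theta$ and $\kappa=D/(D+1)$. For $0\le t_*<t_0\le T$ with $t_0-t_*\le1$, define
\[
t_k=t_*+\kappa^k(t_0-t_*),\qquad\ell_k=t_k-t_{k+1},\qquad J_k=J\cap\big(S\times(t_{k+1}+\ell_k/2,t_k)\big).
\]
Suppose that
\begin{equation}\label{dens}
|J_k|\ge m\ell_k\quad\text{for all }k\ge0 .
\end{equation}
Use Lemma \ref{twotime} and the inequality $X^\theta Y^{1-\theta}\le\varepsilon^{-(1-\theta)/\theta}X+\varepsilon Y$ with $\varepsilon=e^{-1/\ell_k}$. Since $(D+1)/\ell_k=D/\ell_{k+1}$, we get
\[
e^{-D/\ell_k}\|u(t_k)\|-e^{-D/\ell_{k+1}}\|u(t_{k+1})\|\le\iint_{J_k}|\mcB u| .
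\]
The sets $J_k$ are disjoint, so summation gives
\begin{equation}\label{tele}
\|u(T)\|\le\|u(t_0)\|\le e^{D/\ell_0}\iint_J|\mcB u| .
\end{equation}

\textit{Step 2}. Choice of the parameters.

For (ii), take $m=|E|/2$, $t_*=0$ and $t_0=\min\{T,1\}$. Then \eqref{dens} holds, $D$ is independent of $T$, and $\ell_0=t_0/(D+1)$. So \eqref{tele} is the required bound.

For (i), take $m=|J|/(8T)$. Let $\mathcal T$ be the set of times at which the section of $J$ has measure at least $|J|/(2T)$. It has positive measure; let $t_*\in(0,T)$ be one of its density points. The interval $(t_{k+1}+\ell_k/2,t_k)$ occupies the fixed fraction $(1-\kappa)/2$ of $(t_*,t_k)$. If $t_0$ is close enough to $t_*$, then $\mathcal T$ fills at least half of each such interval. This gives \eqref{dens}, and (i) follows from \eqref{tele}.
\end{proof}

\begin{remark}
After time reversal, Theorem \ref{main}(i) with $J=\Ga_+\times(T/2,T)$ gives the inequality of \cite[Theorem 4.2]{YGSZ}.

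The theorem also yields bounded null controls. Replace $J$ by a compact subset of positive measure, and apply the theorem to $\varphi(t)=e^{-(T-t)\mcA}\varphi^T$. By the Hahn--Banach theorem, for each $w_0\in L^2(\Om)$ there is $k\in L^\infty(J)$ with $\|k\|_\infty\le C\|w_0\|$ and
\[
(w_0,\varphi(0))+\iint_Jk\,\mcB\varphi=0\qquad\text{for all }\varphi^T\in L^2(\Om).
\]
In the sense of transposition, this says that $w_0$ is steered to zero at time $T$. The control is the source $k$ if $\mcO=\Om$, the Dirichlet datum $-k$ if $\mcO=\Gr$, and the conormal flux $k$ if $\mcO=\Ga_0$.
\end{remark}

\subsection{Spectral inequality and optimality}

Let $\mathcal H_\lambda$ be the range of the spectral projection $\mathbf 1_{[0,\lambda]}(\mcA)$.

\begin{theorem}\label{spectral}
Let $\alpha\in[0,2)$, let $\Om$ be admissible, and let $E\subset\Om$ have positive measure. There is $C=C(\Om,\alpha,E)$ such that
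\[
\|v\|\le e^{C\sqrt\lambda}\|v\|_{L^1(E)}\qquad\text{for all }\lambda\ge1,\ v\in\mathcal H_\lambda .
\]
\end{theorem}

\begin{proof}
Let $\|v\|=1$, and let $p\in\Om$ be a density point of $E$. By Case 1 in Section \ref{S6}, $v$ extends holomorphically to a ball $\BB_{3r}$ centered at $p$, where it is bounded by $Ce^{\sqrt\lambda}$. Here $r$ is independent of $v$ and $\lambda$, and we take it so small that the coefficients of $L$ are holomorphic and bounded on $\BB_{3r}$. Chebyshev's inequality and (P) give
\begin{equation}\label{eps}
\varepsilon:=\sup_{\BB_{2r}}|v|\le e^{C\sqrt\lambda}\|v\|_{L^1(E)}^\theta .
\end{equation}
Apply Cauchy's estimates $j$ times, reducing the radius by $r/j$ each time. This gives $|\mcA^jv|\le(Cj^2)^j\varepsilon$ on the real ball $\omega=B_r(p)$.

Let $T=\lambda^{-1/2}$ and $u(t)=e^{-t\mcA}v$. Since $\|u(T)\|\ge e^{-\sqrt\lambda}$, Theorem \ref{open} gives
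\[
1\le e^{C_1\sqrt\lambda}\sup_{0\le t\le T}\|u(t)\|_{L^2(\omega)} .
\]
Put $C_2=\max\{e^2,C_1+1\}$ and $n=\lceil C_2\sqrt\lambda\,\rceil$. For $0\le t\le T$, the spectral theorem gives
\[
\Big\|u(t)-\sum_{j<n}\frac{(-t\mcA)^jv}{j!}\Big\|\le\frac{(T\lambda)^n}{n!}\le\Big(\frac e{C_2}\Big)^n\le e^{-C_2\sqrt\lambda}.
\]
For $j<n$ we have $jT\le C_2$, so $T^j(Cj^2)^j/j!\le(CeC_2)^j$. The sum therefore has norm at most $e^{C\sqrt\lambda}\varepsilon$ in $L^2(\omega)$. It follows that $1\le e^{C\sqrt\lambda}\varepsilon+e^{-1}$, and \eqref{eps} proves the theorem.
\end{proof}

The orders $1/T$ and $\sqrt\lambda$ cannot be lowered. As for the heat equation \cite{Miller1}, the reason is Gaussian decay away from the support of the initial datum.

\begin{proposition}\label{lower}
Let $a=0$, $b=0$, and let $E$ be a measurable, relatively compact subset of $\mcO$. There are $c>0$ and $u_0\in L^2(\Om)$ such that, for all small $T$,
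\[
\|u(T)\|\ge\frac12,\qquad\sup_{E\times(0,T)}|\mcB u|\le e^{-c/T}.
\]
If $\mcO=\Om$, then for all large $\lambda$ there is $v\in\mathcal H_\lambda$ with $\|v\|\ge\frac12$ and $\|v\|_{L^2(E)}\le e^{-c\sqrt\lambda}$.
\end{proposition}

\begin{proof}
Take $u_0\in C_0^\infty(\Om\setminus\overline E)$ with $\|u_0\|=1$. Let $d$ be the distance to its support in the coordinates $(x',y)$, and choose $R\in(0,1]$ with $d\ge3R$ on $\overline E$.

Let $w(h)=\cos(h\sqrt{\mcA})u_0$. Since $|\ns d|\le1$, the weighted energy
\[
\int_\Om\chi(d-h)\big(|\pt_hw|^2+|\ns w|^2\big)\df x
\]
is nonincreasing in $h$ for every smooth nondecreasing $\chi\ge0$. Choosing $\chi$ to vanish exactly on $(-\infty,0]$, we see that $w(h)=0$ where $d>|h|$. As in \cite{CGT}, we use the Fourier representation
\[
\cosh(s\sqrt{\mcA})u(t)=(4\pi t)^{-1/2}\int_\R e^{-(h-is)^2/(4t)}\,w(h)\df h .
\]
For $p\in\overline E$, only $|h|\ge2R$ contributes on $\Om_R(p)$. For $|s|<R$, the left side thus has norm at most $e^{(s^2-4R^2)/(4t)}\le e^{-3R^2/(4t)}$ in $L^2(\Om_R(p))$. Proposition \ref{local}(i) and a finite cover of $\overline E$ give
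\[
\sup_E|\mcB u(t)|\le Ce^{-3R^2/(4t)} .
\]
Since $\|u(T)\|\to1$ as $T\to0$, the first assertion follows. For the second, take $v=\mathbf 1_{[0,\lambda]}(\mcA)u(\lambda^{-1/2})$, which differs from $u(\lambda^{-1/2})$ by at most $e^{-\sqrt\lambda}$ in norm.
\end{proof}

\section{Appendix}\label{S6}

It remains to prove the local elliptic estimate.

\begin{proof}[Proof of Proposition \ref{local}]
Taking real and imaginary parts, we may assume that $v$ is real. The function $U$ solves $\pt_s^2U+LU=0$.

\medskip
\textit{Case 1}. $\mcO=\Om$.

Near $(0,p)$ the equation is uniformly elliptic with analytic coefficients. By interior analyticity \cite{MN}, there are $r,C>0$, independent of $U$, such that $U$ extends holomorphically to the ball $\BB_{3r}\subset\mathbb C^{N+1}$ centered at $(0,p)$, with $|U|\le CM$. Take $S=\omega=B_r(p)$. Then (i) is clear, and (ii) follows from (P) with $F=(-r,r)\times E$.

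\medskip
\textit{Case 2}. $\mcO=\Gr$.

This case is due to Burq and Zuily \cite{BZ}; see also \cite[Lemmas 2.1--2.3]{CLL}. We recall the argument. It rests on the following special case of a theorem of Logunov and Malinnikova \cite[Theorem 5.1]{LM}. Let $\Div(B\nabla w)=0$ in a ball $B_{4r}\subset\R^n$, with $B$ symmetric, uniformly elliptic and Lipschitz. If $F\subset B_{2r}$ lies in a hyperplane and has $(n-1)$-dimensional measure at least $m$, then
\begin{equation}\label{LM}
\sup_{B_{2r}}|\nabla w|\le C\Big(\sup_F|\nabla w|\Big)^\theta\Big(\sup_{B_{3r}}|\nabla w|\Big)^{1-\theta},
\end{equation}
where $C$ and $\theta\in(0,1)$ depend only on $n$, $r$, $m$ and $B$.

Parametrize $\pt\Om$ near $p$ by a $C^{1,1}$ map $X_0(\xi')$ with $X_0(0)=p$. Let $\mathbf n(\xi')$ be the Lipschitz field $-A\nu$ at $X_0(\xi')$. With a standard mollifier $\chi_h$, set
\[
X(\xi',\xi_N)=X_0(\xi')+\xi_N\,(\chi_{\xi_N}*\mathbf n)(\xi'),\qquad\xi_N\ge0 .
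\]
The first derivatives of $\chi_{\xi_N}*\mathbf n$ are bounded, and its second derivatives are $O(1/\xi_N)$. So $X$ is a $C^{1,1}$ chart of $\overline\Om$ near $p$, with $\pt_{\xi_N}X=\mathbf n$ on $\{\xi_N=0\}$.

In the variables $(s,\xi)$, $U$ solves a divergence form equation with a symmetric, uniformly elliptic Lipschitz matrix. Because $\mathbf n$ is conormal, the entries coupling $\xi_N$ to the other variables vanish on $\{\xi_N=0\}$. The odd reflection $w$ of $U$ therefore solves an equation of the same type in a small ball $B_{4r}\subset\R^{N+1}$. By interior regularity, $w\in C^1$ and $\sup_{B_{3r}}|\nabla w|\le CM$. On $\{\xi_N=0\}$ we have $w=0$, and $|\nabla w|$ is comparable to $|\pn U|$.

This proves (i) with $S=X_0(\{|\xi'|<r\})$. Take a ball $\omega\Subset X(\{|\xi|<r,\ \xi_N>0\})$. Since $\sup_{B_{2r}}|w|\le2r\sup_{B_{2r}}|\nabla w|$, (ii) follows from \eqref{LM}.

\medskip
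\textit{Case 3}. $\mcO=\Ga_0$.

Assume $p=0$, and write $\xi=(s,x')\in\R^N$ and $Z_h=\{|\xi|<h,\ 0<y<h\}$. Choose $R_0$ with $Z_{3R_0}\subset(-R,R)\times\Om_R(p)$. Then
\begin{equation}\label{weak}
\int_{Z_{2R_0}}\nabla_{\xi,y}U\cdot\nabla_{\xi,y}\zeta\;y^\beta\df\xi\df y=0
\end{equation}
for all Lipschitz $\zeta$ vanishing near the top and the lateral boundary of $Z_{2R_0}$. No condition is imposed at $y=0$.

\textit{Step 1}. Analyticity in $\xi$.

By density, cutoff multiples of $U$ and of its small translates in $\xi$ are allowed in \eqref{weak}. This gives Caccioppoli's inequality
\[
\|\nabla_{\xi,y}U\|_{L^2(Z_h;y^\beta)}\le\frac C{h'-h}\|U\|_{L^2(Z_{h'};y^\beta)},\qquad h<h'\le2R_0 .
\]
By difference quotients, the same holds for every $\xi$-derivative of $U$. Iterating on equally spaced cylinders between $Z_{2R_0}$ and $Z_{R_0}$, we obtain
\[
\|\pt_\xi^{\iota}U\|_{H^1(Z_{R_0};y^\beta)}\le\big(C(|\iota|+1)\big)^{|\iota|+1}M
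\]
for all multi-indices $\iota$. By Sobolev's inequality in $\xi$ and Taylor's formula, $\xi\mapsto U(\xi,\cdot)$ extends to a holomorphic map from a fixed complex ball about $0$ into $Y=H^1((0,R_0);y^\beta\mathrm dy)$, with norm at most $CM$.

Now take $\zeta=\zeta_1(\xi)\zeta_2(y)$ in \eqref{weak}, where $\zeta_2=0$ for $y\ge R_0$ and $\zeta_2(0)$ is arbitrary. We find
\begin{equation}\label{ode}
\pt_yU(\xi,y)=-y^{-\beta}\int_0^yh^\beta\,\Delta_\xi U(\xi,h)\df h,
\end{equation}
first for real $\xi$, and then on the complex ball by analytic continuation.

\textit{Step 2}. The trace on the degenerate face.

Every $\phi\in Y$ satisfies $|\phi(y)|\le Cy^{-\beta/2}\|\phi\|_Y$. Suppose that $|U|\le CMy^{-k}$ on a complex ball, with $0\le k\le\beta/2$. On a smaller ball, Cauchy's estimates give the same bound for $\Delta_\xi U$, and \eqref{ode} gives $|\pt_yU|\le CMy^{1-k}$. Integrating from $R_0$, we get $|U|\le CMy^{-\max\{k-1,0\}}$.

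Start from $k=\beta/2$. After finitely many steps we have
\[
|U|\le CM,\qquad|\pt_yU|\le CMy\qquad\text{on }\BB_{3r}\times(0,R_0),
\]
for some fixed $r\in(0,R_0)$. Hence $f(\xi)=\lim_{y\to0}U(\xi,y)$ exists uniformly on $\BB_{3r}$, is holomorphic, and satisfies $|f|\le CM$. This proves (i) with $S=\{|x'|<r\}\times\{0\}$.

\textit{Step 3}. From the trace to the interior.

Define the positive operator
\[
\mathcal I\phi(y)=\int_0^yh^{-\beta}\int_0^hh_1^\beta\,\phi(h_1)\df h_1\df h .
\]
Since $\mathcal Iy^{2j}=y^{2j+2}/\big((2j+2)(2j+1+\beta)\big)$, we have $0\le\mathcal I^j1\le y^{2j}/(2j)!$. By \eqref{ode}, $U=f-\mathcal I\Delta_\xi U$. Iteration gives
\[
U=\sum_{j<n}\big((-\Delta_\xi)^jf\big)\,\mathcal I^j1+\mathcal I^n(-\Delta_\xi)^nU .
\]
Cauchy's estimates provide $C_3$ such that $\sup_{\BB_r}|\Delta_\xi^j\phi|\le C_3^{2j}(2j)!\sup_{\BB_{2r}}|\phi|$ for all holomorphic $\phi$ and all $j\ge0$. Let $y_1=\min\{R_0,1/(2C_3)\}$. On $\BB_r\times(0,y_1)$ the remainder is at most $4^{-n}CM$, and therefore
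\[
|U|\le\frac43\sup_{\BB_{2r}}|f|\qquad\text{on }\BB_r\times(0,y_1).
\]
Take a ball $\omega\Subset\{|x'|<r,\ 0<y<y_1\}$. Applying (P) to $f$ with $F=(-r,r)\times E$ proves (ii).
\end{proof}

\end{document}
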